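# Guiding Selfish Learners Who Hold Unequal Amounts of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A central authority wants $n$ selfish learners to pool their data efficiently. If all samples have the same size, the learners play a fair cost-sharing game, and temporary advice is known to have a lasting effect. We determine what can be achieved for arbitrary sample sizes $w=(w_1,\dots,w_n)$.

Temporary advice fails as soon as one learner has one extra sample. We construct a network in which best-response dynamics lead from every state, in polynomially many rounds, to an equilibrium of cost $\Omega(n)\cdot OPT$. We then give a protocol that succeeds without payments or forced compliance. It preserves the regret guarantee of each learner's own algorithm. In every period its expected cost is within a weighted harmonic number $H(w)\le 1+\ln(\sum_i w_i/\min_i w_i)$ of the cost of the advice. For agnostic learners the factor is $2$, whatever the sample sizes. Both factors are optimal.

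Finally, we find the exact price of stability of weighted fair cost sharing for every weight vector with $n\ge3$. It is $H(w)$ for coarse correlated equilibria. It is $\sum_j H_{n_j}$ for correlated equilibria, where the $n_j$ are the multiplicities of the distinct weights. For Nash equilibria it is $n$, unless all weights are equal.

## 1. Introduction

Collaborative machine learning poses a coordination problem. A data pool is useful only if others contribute to it, so selfish learners can remain in a state that is bad for all of them. Game theory studies the same problem in fair cost-sharing games, whose worst equilibrium can cost $n$ times the optimum. Their best equilibrium costs at most $H_n=1+\frac12+\dots+\frac1n$ times the optimum (Anshelevich et al. (2008)), so an authority has much to gain by guiding the players.

Balcan et al. (2013) showed how to do this. In their Learn-then-Decide protocol, players try out a proposed optimal state for a while, and then each commits either to the proposal or to best-responding. From then on, the expected social cost stays within a polylogarithmic factor of the optimum. Balcan et al. (2011) extended the approach to covering and packing games. Redko and Laclau (2019) connected cost sharing to collaborative learning, and Noarov and Rao (n.d.) applied Learn-then-Decide to PAC learners who choose whether to pool their samples.

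Noarov and Rao point out two restrictions of their analysis: all samples must have the same size, and the learning problem must be realizable. Unequal samples make the game *weighted*, which removes the exact potential function behind the proofs. This leaves open whether equal samples are only a technical convenience, and what an authority can achieve without them.

The known results on weighted games do not settle this. Pure equilibria may fail to exist, but cheap *approximate* equilibria always do, with parameters logarithmic in the weights (Chen and Roughgarden (2009); Giannakopoulos and Poças (2020)). The lower bound of Anshelevich et al. (2008) on the cost of the best exact equilibrium is also logarithmic in the total weight. It is linear in $n$ only for exponentially spread weights. One might therefore expect nearly equal weights to behave like equal ones.

### 1.1. Results

We first give the *Opt-Out Protocol*, in which the advice is a default that any learner may leave (Theorem 3). It works for all weights and strategy sets, in both the realizable and the agnostic case. No procedure under which the learners have vanishing regret guarantees a better factor (Theorem 5).

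We then show that no temporary intervention can replace it. In a directed acyclic network with weights $(1,\dots,1,1+\varepsilon)$, best responses can lead from every state to cost at least $\frac n9 OPT$ (Theorem 7). Thus the guarantee of Balcan et al. (2013) is false for weighted games, however close the weights are.

Lastly, we determine the price of stability for every weight vector with $n\geq 3$ (Theorems 5 and 9).

| Equilibrium | Price of stability | Weights $(1,\dots,1,1+\varepsilon)$ | Distinct weights in $[1,2]$ |
|---|---|---|---|
| Coarse correlated | $H(w)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Correlated | $\sum_j H_{n_j}$ | $H_{n-1}+1$ | $n$ |
| Nash | $H_n$ for equal weights, otherwise $n$ | $n$ | $n$ |

To our knowledge, neither the logarithmic upper bound for exact equilibria nor the linear lower bounds for nearly equal weights were known. Three earlier negative results are close to ours. Balcan et al. (2009) show that one Byzantine player can drive best-response dynamics to high cost, whereas all our players are selfish. Feldman et al. (2020) obtain linear inefficiency with nearly equal weights, for a particular initial state and rule for choosing the mover. Christodoulou et al. (2019) use iterated dominance to prove large lower bounds for *increasing* polynomial costs with geometrically growing weights. On the positive side, Zhang et al. (2024) steer no-regret learners using payments.

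Our constructions borrow several ideas. Cutting an outcome into many slices, so that small rewards unravel it one slice at a time, is due to Abreu and Matsushima (1992). We produce these rewards from the two-player asymmetry that prevents weighted games from having a potential (Harks et al. (2011)). Grids with heavy connecting edges appear in the network embeddings of Ackermann et al. (2008).

## 2. Definitions and the Model

**Weighted Cost-Sharing Games** There are $n$ agents with weights $w_i>0$ and total weight $W$. There are finitely many resources $e$ with coefficients $c_e\ge0$, and an exponent $\alpha\in(0,1]$. Agent $i$ chooses a set of resources $P_i$ from a menu $S_i$. In a *state* $P=(P_1,\dots,P_n)$, the load $W_e$ is the total weight of the users of $e$, and

$$\mathrm{cost}_i(P)=w_i\sum_{e\in P_i}c_eW_e^{-\alpha},\qquad SC(P)=\sum_i\mathrm{cost}_i(P)=\sum_{e:\,W_e>0}c_eW_e^{1-\alpha}.$$

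Let $OPT=\min_P SC(P)$. Costs extend to distributions by taking expectations. Unless stated otherwise, $\alpha=1$. This is weighted fair cost sharing: the users of $e$ split $c_e$ in proportion to their weights. In a *network game*, the resources are the edges of a directed graph, and $S_i$ consists of all paths from the source of $i$ to its destination.

**Pooling Unequal Samples** In the learning interpretation, $w_i$ is a sample size, a resource is a data pool, and $c_eW_e^{-\alpha}$ bounds the error of a classifier trained on that pool. Occam's Razor gives $\alpha=1$ in the realizable case. The usual bound on excess error gives $\alpha=\frac12$ in the agnostic case. The factor $w_i$ does not affect an agent's preferences, and makes the social cost count agents in proportion to their data.

The Opt In Opt Out game (OIOO) of Noarov and Rao (n.d.) offers each agent a private pool and one common pool. The coefficient of the common pool includes a privacy charge.

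**Equilibria** A distribution over states is a *coarse correlated equilibrium* (CCE) if

$$E[\mathrm{cost}_i(P)]\le E[\mathrm{cost}_i(P_i',P_{-i})]\quad\text{for all } i \text{ and } P_i'\in S_i.$$

Equivalently, each agent is willing to sign up for the lottery before it is drawn (Moulin and Vial (1978)). It is a *correlated equilibrium* (CE) if these inequalities also hold conditionally on $P_i$. A *Nash equilibrium* (NE) is a CE that is a product distribution.

For each of these notions $X$, let $\mathrm{PoS}_X(w)$ be the supremum of the cost of the cheapest $X$ divided by $OPT$. The supremum ranges over all games with weights $w$, exponent $\alpha=1$ and $OPT>0$.

**The Weighted Harmonic Number** For a list of distinct agents with weights $z_1,\dots,z_r$, put

$$V(z_1,\dots,z_r)=\sum_{i=1}^r\frac{z_i}{z_i+\dots+z_r}.$$

Let $H(w)$ be the maximum of $V$ over all orderings of the $n$ agents. Prepending an agent to a list only adds a term, so shorter lists also satisfy $V\le H(w)$. For equal weights, $H(w)=H_n$. Comparison with $\int dx/x$ gives $H(w)\le1+\ln(W/\min_i w_i)$.

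## 3. Game Dynamics

### 3.1. Advice as a Default

**Definition 1 (Opt-Out Protocol)** *The authority announces a state $B$. Each agent runs an online learning algorithm of its choice. Every period has three stages.*

1. *The algorithm of each agent $i$ proposes a distribution $q_i$ on $S_i$. The agent's tentative strategy is $x_i=B_i$.*
2. *While some agent that has not opted out satisfies $\mathrm{cost}_i(q_i,x_{-i})<\mathrm{cost}_i(B_i,x_{-i})$, one such agent opts out. It sets $x_i=q_i$ for the rest of the period.*
3. *The agents draw their strategies independently from $x$. The algorithm of agent $i$ receives the loss vector $\mathrm{cost}_i(\cdot,x_{-i})$.*

**Remark 2** *An agent follows the advice only when it is at least as good as the agent's own proposal. A period requires $O(n^2)$ comparisons. For integer sample sizes and explicit menus, each takes time polynomial in $W$ and the size of the game, since the distribution of a load can be computed by dynamic programming.*

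Let $\rho=H(w)$ if $\alpha=1$, and $\rho=1/(1-\alpha)$ if $\alpha<1$.

**Theorem 3** *Let $x^\tau$ be the profile played in period $\tau$. Whatever algorithms the agents use, $SC(x^\tau)\le\rho\cdot SC(B)$ for every $\tau$. If the algorithm of agent $i$ has regret at most $\mathrm{Reg}_i(T)$ on every sequence of $T$ loss vectors, then*

$$\sum_{\tau=1}^T\mathrm{cost}_i(x^\tau)\le\min_{P_i\in S_i}\sum_{\tau=1}^T\mathrm{cost}_i(P_i,x^\tau_{-i})+\mathrm{Reg}_i(T).$$

**Proof** At the end of stage 2, every agent satisfies $\mathrm{cost}_i(x)\le\mathrm{cost}_i(q_i,x_{-i})$. For an agent that opted out this is an equality, and for the others it is the stopping condition. Summing over the periods proves the regret bound.

The cost bound rests on the following substitute for a potential function.

**Lemma 4** *Let $P^0,\dots,P^K$ be a sequence of states produced by single-agent moves, in which no agent moves twice. Let $g_s$ be the decrease, possibly negative, in the mover's cost at step $s$. Then*

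$$SC(P^K)+\sum_{s=1}^K g_s\le\rho\cdot SC(P^0).$$

To apply the lemma, fix a period and its order of opt-outs. Draw $Q_i\sim q_i$ independently. Starting from $B$, move the agents that opted out to their $Q_i$, in that order. The final state has distribution $x$, and the opt-out condition says exactly that $E[g_s]>0$. Taking expectations in Lemma 4 gives $SC(x)\le\rho\cdot SC(B)$. ■

**Proof of Lemma 4** Both sides are sums over resources, so fix one resource and scale its coefficient to $1$. An agent that leaves it gains the share it was paying. An agent that joins it loses the share it pays on arrival, and never leaves. Other moves contribute nothing.

Let $U$ be the resource's contribution to the left side. Let $z=(z_1,\dots,z_r)$ list the weights of the leavers in order, and put $R_i=z_i+\dots+z_r$, with $R_{r+1}=0$.

*Case $\alpha<1$.* We track the sum of the resource's current social cost and the gains so far. If an agent of weight $y$ joins a load $X$, the social cost rises by at most $y(X+y)^{-\alpha}$. This is the agent's share, so the sum does not increase. If leaver $i$ departs from a load $X\ge R_i$, concavity shows that the social cost falls by at least $(1-\alpha)z_iX^{-\alpha}$. The sum therefore rises by at most

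$$\alpha z_iX^{-\alpha}\le\alpha\int_{R_{i+1}}^{R_i}t^{-\alpha}\,dt.$$

The initial load $X_0$ is at least $R_1$, so $U\le X_0^{1-\alpha}+\frac{\alpha}{1-\alpha}X_0^{1-\alpha}=\rho X_0^{1-\alpha}$.

*Case $\alpha=1$.* If the resource is initially unused, its first user (if any) pays $1$, so $U\le0$. Otherwise we must show that $U\le H(w)$. If an initial user of weight $y$ never leaves, then $U\le V(z,y)$. If all initial users leave and nobody joins, then $U=V(z)$.

In the remaining case all initial users leave, and the first joiner, of weight $y$, arrives after $k$ departures. Put $R=R_{k+1}$. Later joiners only decrease $U$, so

$$U\le 1+\sum_{i\le k}\frac{z_i}{R_i}+\sum_{i>k}\frac{z_i}{R_i+y}-\frac{y}{R+y}.\tag{3.1}$$

If $k=r$, the right side equals $V(z)$. If $k<r$ and $R\le y$, it is at most $V(z)$, because $\frac{z_r}{z_r+y}\le\frac{R}{R+y}\le\frac y{R+y}$ and $\frac{z_r}{R_r}=1$.

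Now suppose $R>y$, and let $u=\min(y,z_1,\dots,z_k)$. The numbers $d_i=\frac{y}{R_{i+1}+y}-\frac{y}{R_i+y}$ telescope, so $\sum_{i\le k}d_i\le\frac y{R+y}$. For $i\le k$,

$$\frac{z_i}{R_i}-\frac{z_i}{R_i+y}=d_i\Big(1+\frac{y-z_i}{R_i}\Big)\le d_i\Big(1+\frac{y-u}{R+u}\Big).$$

Substituting into (3.1) gives

$$U\le V(z,y)+\frac{y(y-u)}{(R+u)(R+y)}.\tag{3.2}$$

If $u=y$, we are done. Otherwise $u=z_h$ for some $h\le k$, and we exchange $z_h$ with $y$ in the list $(z,y)$. No term of $V$ decreases. The terms with $k<i\le r$ increase in total by

$$\sum_{i>k}\frac{z_i(y-u)}{(R_i+u)(R_i+y)}\ge\frac{R(y-u)}{(R+u)(R+y)}.$$

Since $R>y$, this covers the last term of (3.2). Hence $U\le H(w)$. ■

**Theorem 5 (Optimality of the Protocol)** *Every game has a CCE of cost at most $\rho\cdot OPT$. Moreover, $\mathrm{PoS}_{CCE}(w)=H(w)$ for every $w$, and for $\alpha<1$ no constant smaller than $1/(1-\alpha)$ works for all games.*

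**Proof** Take $B$ optimal and let all agents use exponential weights, which has regret $O(\sqrt T)$ on bounded losses (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). The uniform mixture of $x^1,\dots,x^T$ costs at most $\rho\cdot OPT$ and violates the CCE inequalities by $O(T^{-1/2})$. Any limit point as $T\to\infty$ is the required CCE.

For the lower bounds we adapt the example of Anshelevich et al. (2008). Order the agents arbitrarily and put $R_i=w_i+\dots+w_n$. Take an OIOO game in which the common pool has coefficient $1+\delta$ and agent $i$ pays $w_iR_i^{-\alpha}$ in its private pool.

Suppose that a CCE uses the common pool, and let $i$ be the first agent in the order to do so with positive probability. Whenever $i$ is there, the load is at most $R_i$, so $i$ would strictly gain by always staying private. Hence everyone stays private in every CCE. The ratio to $OPT$ is at least

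$$\frac{\sum_i w_iR_i^{-\alpha}}{(1+\delta)W^{1-\alpha}}.$$

Let $\delta\to0$. For $\alpha=1$, the best ordering gives $H(w)$. For $\alpha<1$ and equal weights, the ratio tends to $1/(1-\alpha)$ as $n\to\infty$. ■

Under any procedure with vanishing regret, every limit point of the average play is a CCE. So no such procedure improves on these factors, even for long-run average cost.

### 3.2. Temporary Advice

**Definition 6 (Learn-then-Decide, Balcan et al. (2013))** *At each step a uniformly random agent moves. Until time $T^*$, the mover plays its part of $B$ with probability at least $\beta$, and otherwise best-responds. At time $T^*$, each agent commits arbitrarily to one of these two behaviors.*

A *round* is an interval of time in which every agent moves at least once.

**Theorem 7** *For every $n\ge6$ and $\varepsilon\in(0,1]$, there is an acyclic network game of size $\mathrm{poly}(n,1/\varepsilon)$ with weights $(1,\dots,1,1+\varepsilon)$ such that:*

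1. *It has exactly one Nash equilibrium. This equilibrium is pure and costs at least $\frac n9OPT$.*
2. *From every state and under every order of moves, best-response dynamics reach it within $\mathrm{poly}(n,1/\varepsilon)$ rounds.*

**Remark 8** *With $\varepsilon=1/s$, one learner has $s+1$ samples and all others have $s$. Under random order a round takes $nH_n$ steps in expectation. So if all agents commit to best-responding, Learn-then-Decide has expected cost $\Omega(n)\cdot OPT$ at all times after $T^*+\mathrm{poly}(n,s)$. This holds for every $B$, $\beta$ and $T^*$.*

**Proof** There are $N=n-4$ *ordinary* agents $1,\dots,N$, a *marker* (agent $0$), a *relay*, an *anchor* and a *lure*. The lure has weight $b=1+\varepsilon$, and all others have weight $1$. We call agents $0,\dots,N$ *travelers*.

Each traveler chooses how late to enter a shared line. The marker follows the earliest ordinary agent, the relay follows the marker, and the lure follows the relay. The lure then makes it attractive to enter one step later. The unequal weight allows the relay to attract the lure without being attracted in return.

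*Parameters.* Put $p=16n$, $Z=12n/\varepsilon$, $D_0=6Z$ and $D_{j+1}=3(n+1)pD_j$ for $j=0,1,2$. Let $M$ be the least integer with $M\ge 8n+8p^2D_3$ and $p\mid M+1$. All congruences are modulo $p$. Edges with no stated cost are free.

*Lines.* The shared line $v_0\to\dots\to v_M$ has edges of cost $8$, and $v_M$ is the destination of every traveler. Traveler $i$ starts at the beginning of a private line $u_{i,0}\to\dots\to u_{i,M}$. Its edges cost $1$ for an ordinary agent and $15/2$ for the marker.

For each $t$, a three-edge path leads from $u_{i,t}$ to $v_t$. Its middle edge is the *toll* $(i,t)$, which costs $2(1+b)/b\le4$ for $i\ge1$ and $1/2$ for $i=0$.

*Grid.* For $0\le k,l<p$ there is an edge called the *cell* $(k,l)$, in row $k$ and column $l$. It costs $Z(1+b)/b$ if $k\ne l$, and $2Z(2+b)/b$ if $k=l$. Both values are at most $D_0$. Wherever both cells exist, we join the head of one to the tail of the other by:

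- a horizontal edge of cost $D_1$ from $(k,l)$ to $(k,l+1)$;
- a vertical edge of cost $D_2$ from $(k,l)$ to $(k-1,l)$;
- a diagonal edge of cost $D_3$ from $(k,k)$ to $(k+1,k+1)$.

The anchor travels from the tail of $(0,0)$ to the head of $(p-1,p-1)$. Horizontal and vertical edges increase $l-k$, so the anchor's only path follows the diagonal.

The relay's source is joined to the tail of each cell $(k,0)$. From the head of $(k,p-1)$, a chain of free edges passes through all tolls $(0,t)$ with $t\equiv k$ and ends at the relay's destination.

The lure's source is joined to the tail of each cell $(p-1,l)$. From the head of $(0,l)$, a chain passes through all tolls $(i,t)$ with $i\ge1$ and $t\equiv l+1$ and ends at the lure's destination.

Every chain visits its tolls in order of nonincreasing $t$. Each toll lies on exactly one chain, and the network is acyclic.

*Regular paths.* A traveler that continues along a chain after toll $(i,t)$ pays for another toll and enters the shared line at some $v_{t'}$ with $t'\le t$. This is strictly dominated by going directly to $v_t$. We call that direct path *position* $t$.

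The relay and the lure can reach their destinations only by completing one of their own chains. Every user of an edge pays at least a $1/(n+1)$ fraction of its cost. A vertical or diagonal edge thus costs the relay at least $3pD_1$, while a whole row costs at most $pD_0+pD_1$. So any relay path that is not straight is strictly dominated by the row with the same exit.

Once the relay uses a row, the lure pays for vertical edges in full. A diagonal edge costs it more than a whole column. Without diagonal edges it uses exactly $p-1$ vertical edges, and any horizontal edge costs it more than all the cells of a column. So the lure uses a column.

Call the remaining paths *regular*. Every Nash equilibrium uses only regular paths, and so do best-response dynamics after two rounds.

*Incentives.* Assume that all paths are regular, and let $l$ be the lure's column. We establish four facts.

(a) Sharing a toll with the lure saves an ordinary agent exactly $2$. Let $N_t$ count the other travelers at positions at most $t$. Moving from $t$ to $t+1$ changes an ordinary agent's cost by

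$$1-\frac{8}{1+N_t}+2\cdot\mathbf 1[t\equiv l+1]-2\cdot\mathbf 1[t\equiv l].$$

This is always at most $3$. It is at most $-1$ if no other ordinary agent has position at most $t$. It is negative if $l\equiv t$.

(b) Suppose that the ordinary agents are almost surely at positions at least $m$, and that with probability at least $1/4$ one of them is at $m$. Then the marker's only best response is $m$. Indeed, a step from $t<m$ changes its cost by at most $\frac{15}2-8+\frac14<0$. A step from $t\ge m$ changes its expected cost by at least $\frac{15}2-7-\frac14>0$.

(c) If the marker is at $m$, the relay's only best response is the row $k\equiv m$. Indeed, every row has one diagonal cell, and the relay's chains have equally many tolls. Every row meets the lure in exactly one cell. Off and on the diagonal, respectively, this meeting saves the relay

$$\frac{Z(1+b)}b\Big(1-\frac1{1+b}\Big)=Z,\qquad \frac{2Z(2+b)}{b}\Big(\frac12-\frac1{2+b}\Big)=Z.$$

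So the rows differ only in the $1/4$ saved by sharing the marker's toll.

(d) If the relay is in row $k$, the lure's only best response is column $k$. Indeed, before the savings from meeting the relay and the ordinary agents, all columns and their chains cost the same. Meeting the relay saves the lure $Z/b$ off the diagonal and $2Z/(1+b)$ on it. The difference is $\frac{Z\varepsilon}{b(1+b)}\ge2n$, whereas shared tolls save it at most $2N$.

*The equilibrium.* Fix a Nash equilibrium, and let $m$ be the lowest position that some ordinary agent $i$ plays with positive probability. Suppose that $m<M$. Let $\pi$ be the probability that another ordinary agent is at $m$. Since $i$ does not gain by moving to $m+1$, fact (a) gives $3\pi-(1-\pi)\ge0$, that is, $\pi\ge1/4$. By (b), (c) and (d), the lure surely uses the column $l\equiv m$. Then (a) shows that $i$ does gain, a contradiction.

Hence $m=M$, and (b)–(d) determine the remaining strategies. A Nash equilibrium exists, so this state is the only one. The private lines alone cost $(N+\frac{15}2)M\ge nM$.

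Now consider a regular state with all travelers at position $0$. The shared line costs $8M$. The two chains in use cost at most $4n(M+1)/p\le M/2$. The travelers' tolls and the grid cost at most $4n+4p^2D_3\le M/2$. Thus $OPT\le9M$.

*Convergence.* After the first two rounds, let $m$ be the lowest current position of an ordinary agent. By (a), an ordinary agent never moves behind all the other ordinary agents, so $m$ never decreases.

If $m<M$, it cannot stay fixed for four rounds. In the first three, the marker, the relay and the lure would settle in turn, giving $l\equiv m$. In the fourth, every ordinary agent would move beyond $m$. So $m=M$ within $4M$ rounds, and three more rounds settle the other agents. ■

### 3.3. Advice That Agents Want to Obey

An authority could also keep sending recommendations that each agent wants to follow after seeing them. Such recommendations form a CE, or an NE if they are independent. Call a maximal set of agents of equal weight a *class*.

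**Theorem 9** *Let $n\ge3$, and let the classes of $w$ have sizes $n_1,\dots,n_d$. Then*

$$\mathrm{PoS}_{CE}(w)=\sum_{j=1}^dH_{n_j},\qquad \mathrm{PoS}_{NE}(w)=\begin{cases}H_n&\text{if } d=1,\\ n&\text{if } d\ge2.\end{cases}$$

*More generally, for $d\ge2$ and any $\alpha\in(0,1]$, there are games whose only Nash equilibrium is pure and whose ratio to $OPT$ approaches $\sum_iw_i^{1-\alpha}/W^{1-\alpha}$.*

**Proof** *Upper bounds.* In a Nash equilibrium no agent pays more than $OPT$, since it could switch to its part of an optimal state $O$. So $\mathrm{PoS}_{NE}(w)\le n$.

For a class $C$ of common weight $\omega$, let $n_e$ be the number of its members on $e$, and let $L_e$ be the load of the other agents on $e$. Define

$$\Phi_C(P)=\sum_ec_e\sum_{k=1}^{n_e}\frac{\omega}{L_e+k\omega}.$$

A move by a member of $C$ changes $\Phi_C$ by exactly the change in that member's cost. Also,

$$\sum_{i\in C}\mathrm{cost}_i(P)\le\Phi_C(P),\qquad\Phi_C(O_C,P_{-C})\le H_{|C|}\,OPT.\tag{3.3}$$

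Consider the finite game in which each class $C$ is one player, who chooses $P_C$ and pays $\Phi_C$. Take a mixed Nash equilibrium of this game. Conditionally on $P_C$, no member of $C$ gains by deviating, so the distribution is a CE of the original game. By (3.3), its cost is at most $\sum_jH_{n_j}OPT$. If $d=1$, the equilibrium can be taken pure, which recovers the bound of Anshelevich et al. (2008).

*Rewards.* For the lower bounds we need to reward one agent for matching another, without changing anyone else's incentives. The cost of doing so must not depend on the number of strategies.

**Lemma 10** *For $n\ge3$ there is a constant $\Gamma=\Gamma(w,\alpha)$ with the following property. Let $w_i\ne w_j$ and $\eta>0$, and label the strategies of $i$ and $j$ arbitrarily. One can add new resources to the existing strategies so that:*

1. *the added cost of $i$ is a constant, minus $\eta$ if the labels chosen by $i$ and $j$ agree;*
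2. *the added cost of every other agent does not depend on that agent's own strategy;*
3. *the added social cost is at most $\Gamma\eta$ in every state.*

**Proof of Lemma 10** Write $f(x)=x^{-\alpha}$ and fix a third agent $k$. Encode the labels as vectors in $\{0,1\}^\ell$, and let $a$ and $a'$ be the labels chosen by $i$ and $j$.

A *block* has parameters $c\ge0$, $\sigma\in\{\pm1\}$ and $L\in\{0,w_k\}$. It contains a resource $(z,y)$ of coefficient $c2^{-\ell}$ for each $z\in\{0,1\}^\ell$ and $y\in\{\pm1\}$. Agent $i$ uses $(z,y)$ when $(-1)^{z\cdot a}=y$, and agent $j$ uses it when $(-1)^{z\cdot a'}=\sigma y$. If $L=w_k$, agent $k$ always uses the whole block. Nobody else uses it.

For each $z$, agents $i$ and $j$ use one resource each. They use the same one for a fraction $(1+\sigma\mathbf 1[a=a'])/2$ of the vectors $z$. So their pair of costs in the block is a constant vector plus $\frac{c\sigma}2\mathbf 1[a=a']\,v(L)$, where

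$$v(L)=\Big(w_i\big[f(L+w_i+w_j)-f(L+w_i)\big],\ w_j\big[f(L+w_i+w_j)-f(L+w_j)\big]\Big).$$

Let $s<s'$ be the two weights. The bracket of the lighter agent divided by that of the heavier agent equals

$$1+\int_s^{s'}\Big(\frac{L+s'}{L+x}\Big)^{1+\alpha}dx\Bigg/\int_{s'}^{s+s'}\Big(\frac{L+s'}{L+x}\Big)^{1+\alpha}dx.$$

As $L$ grows, the first integral strictly decreases and the second strictly increases. Hence $v(0)$ and $v(w_k)$ are linearly independent.

Use one block for each value of $L$, choosing its $c$ and $\sigma$ so that the two vectors $\frac{c\sigma}2v(L)$ sum to $(-\eta,0)$. This gives properties 1 and 2. Each $c$ is proportional to $\eta$, and a block has social cost at most $2cW^{1-\alpha}$, which gives property 3. ■

*The sliced game.* We return to Theorem 9. Take $M$ copies of OIOO. In each copy the common pool has coefficient $1+\delta$, and the private pool of $i$ has coefficient $a_i$. Agent $i$ chooses a position $t_i\in\{0,\dots,M\}$. It stays private in the first $t_i$ copies and collaborates in the rest. A step from $t$ to $t+1$ changes its cost by

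$$\Delta=a_iw_i^{1-\alpha}-(1+\delta)\,w_i\,(w_i+L)^{-\alpha},$$

where $L$ is the total weight of the other agents at positions at most $t$.

We will add rewards by Lemma 10, with total size bounded independently of $M$. Placing everyone at $0$ then gives $OPT\le(1+\delta)MW^{1-\alpha}+O(1)$. Placing everyone at $M$ costs at least $M\sum_ia_iw_i^{1-\alpha}$. It therefore suffices to force everyone to $M$, and then let $M\to\infty$ and $\delta\to0$.

*Correlated equilibria.* Let $\alpha=1$. Number the members of each class, and give its $k$th member $a_i=1/k$. For each $j$ outside the class of $i$, reward $i$ by $1$ when $t_i=t_j+1$.

Let $m$ be the lowest position in the support of a CE, and suppose that $m<M$. Choose a class that uses $m$. Let $i$ be its highest-numbered member that plays $m$ with positive probability, and let $k$ be its number.

Consider any state in the support with $t_i=m$. Agent $i$ receives no reward there. If nobody from another class is at $m$, then $\Delta\le\frac1k-\frac{1+\delta}k<0$. Otherwise $\Delta<1$, and moving to $m+1$ earns a reward of at least $1$. In both cases $i$ strictly gains, a contradiction.

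Thus $\mathrm{PoS}_{CE}(w)\ge\sum_ia_i=\sum_jH_{n_j}$. For $d=1$ this also gives the lower bound for Nash equilibria.

*Nash equilibria.* Let $d\ge2$, let $\alpha$ be arbitrary, and set every $a_i=1$. Put

$$\gamma=\delta\min_iw_i^{1-\alpha},\qquad\eta=\gamma+\max_iw_i^{1-\alpha},\qquad\theta=\frac{\gamma}{2n\eta}.$$

Then $\Delta\le-\gamma+\eta\mathbf 1[L>0]$.

For each class $C$, appoint an agent outside $C$ as its *observer*. Besides its own position, the observer chooses a report $r_C\in\{0,\dots,M\}$. One agent may observe several classes. We add three kinds of reward, each between agents of different weights:

- $i\in C$ receives $\eta$ for each $j\notin C$ with $t_i=t_j+1$;
- $i\in C$ receives $\eta$ if $t_i=r_C+1$;
- for each $j\in C$ and each $t$, the observer of $C$ receives $\theta^t$ if $r_C=t_j=t$.

Each condition can be written as an agreement of labels. The total size of the rewards is bounded independently of $M$, because $\sum_t\theta^t\le2$.

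Fix a Nash equilibrium, and let $m$ be the lowest position in its support. Every report $r_C$ in the support maximizes

$$G_C(r)=\theta^r\sum_{j\in C}\Pr[t_j=r],$$

so it is at least $m$. Suppose that $m<M$ and that $i\in C$ plays $m$ with positive probability. Position $m$ earns no reward of the first two kinds.

Let $\pi$ be the probability that another member of $C$ is at $m$, and let $i$ move to $m+1$ while keeping any reports it makes. If an agent outside $C$ is at $m$, the first kind of reward cancels the term $\eta\mathbf 1[L>0]$. So the expected change in the cost of $i$ is at most

$$-\gamma+\eta\pi-\eta\Pr[r_C=m].\tag{3.4}$$

If $\pi<\gamma/\eta$, this is negative. Otherwise,

$$G_C(m)\ge\theta^m\gamma/\eta>n\theta^{m+1}\ge G_C(r)\quad\text{for all } r>m.$$

Then $r_C=m$ surely, and (3.4) is again negative. This contradiction shows that all positions equal $M$, and hence so do all reports. This state is the only Nash equilibrium. ■

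## 4. Discussion and Conclusions

With equal samples, the three equilibrium notions have the same price of stability $H_n$. With unequal samples, what an authority can achieve depends on when the learners may refuse its advice. If they decide before the lottery is drawn, the loss $H(w)$ is logarithmic and varies continuously with the sample sizes. If they decide after seeing their recommendations, the loss depends only on which sample sizes are exactly equal.

The same distinction applies to learning algorithms. Play with vanishing swap regret approaches the set of correlated equilibria (Blum and Mansour (2007)). So Theorem 3 cannot be strengthened to swap regret: for distinct weights in $[1,2]$, its factor would grow from $\Theta(\log n)$ to $n$. Agnostic learners show a similar gap. The Opt-Out Protocol loses a factor of $2$, while for nearly equal weights the only Nash equilibrium can lose about $\sqrt n$.

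The protocol assumes that agents can evaluate their expected costs against the others' tentative strategies. We have not treated weaker feedback. All our upper bounds, and the lower bounds of Theorems 5 and 7, hold in networks, but the lower bounds of Theorem 9 use general menus. Whether correlated equilibria can be as expensive in networks with nearly equal weights remains open.

## References

Dilip Abreu and Hitoshi Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5):993–1008, 1992.

Heiner Ackermann, Heiko Röglin, and Berthold Vöcking. On the impact of combinatorial structure on congestion games. *Journal of the ACM*, 55(6), 2008.

Elliot Anshelevich, Anirban Dasgupta, Jon Kleinberg, Éva Tardos, Tom Wexler, and Tim Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 38(4):1602–1623, 2008.

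Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. The price of uncertainty. In *ACM Conference on Electronic Commerce*, 2009.

Maria-Florina Balcan, Sara Krehbiel, Georgios Piliouras, and Jinwoo Shin. Near optimality in covering and packing games by exposing global information. arXiv:1109.3606, 2011.

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1):230–264, 2013.

Avrim Blum and Yishay Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Ho-Lin Chen and Tim Roughgarden. Network design with weighted players. *Theory of Computing Systems*, 45(2):302–324, 2009.

George Christodoulou, Martin Gairing, Yiannis Giannakopoulos, and Paul G. Spirakis. The price of stability of weighted congestion games. *SIAM Journal on Computing*, 48(5):1544–1582, 2019.

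Michal Feldman, Yuval Snappir, and Tami Tamir. The efficiency of best-response dynamics. arXiv:2002.11461, 2020.

Yiannis Giannakopoulos and Diogo Poças. A unifying approximate potential for weighted congestion games. arXiv:2005.10101, 2020.

Tobias Harks, Max Klimm, and Rolf H. Möhring. Characterizing the existence of potential functions in weighted congestion games. *Theory of Computing Systems*, 49(1):46–70, 2011.

Hervé Moulin and Jean-Philippe Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7:201–221, 1978.

Georgy Noarov and Rohan Rao. Guiding selfish learners toward social optimum. Project report, Princeton University, n.d.

Ievgen Redko and Charlotte Laclau. On fair cost sharing games in machine learning. In *AAAI Conference on Artificial Intelligence*, 2019.

Brian Hu Zhang, Gabriele Farina, Ioannis Anagnostides, et al. Steering no-regret learners to a desired equilibrium. In *ACM Conference on Economics and Computation*, 2024.
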